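# Learning Polylogarithmically Optimal Schedules for Source-Routed Real-Time Flows over Lossy Links with Hard Capacities

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the delivery of packets with end-to-end deadlines across a multi-hop network whose links are lossy, have unknown statistics, and may carry as little as one packet per slot. Existing near-optimal schedulers either relax the per-slot capacities to averages or require them to be large. We approximate the true optimum for arbitrary capacities. We assume Poisson traffic of known rates, success probabilities bounded away from 0 and 1, routes chosen at the source from given lists, and deadlines no smaller than the mean unloaded travel time of each listed route. From the delays of logarithmically many packets per route, we compute in polynomial time a centralized policy whose weighted timely throughput is, with high probability, within a factor $O(\log^{5/2}N)$ of that of every source-routing policy. Here $N$ bounds the number of routes, the deadlines, the arrival rates and the ratio of weights. The main tool is a lower bound on waiting that holds for all admission, scheduling and dropping rules. It also shows that the worst-case gap of the average-capacity relaxation is $L^{1/(2C)}$, up to logarithmic factors, for $L$-hop routes and fixed capacity $C$. Losses are essential: with reliable links, the same problem is NP-hard to approximate within $N^{1-\epsilon}$.**

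## I. Introduction

Wireless backhaul over mm-wave spectrum carries delay-sensitive traffic across chains of directional links. These links interfere little with one another, but they lose packets, and their loss rates must be learned from the traffic itself. A real-time packet is useful only if it crosses the whole chain before its deadline. The natural objective is therefore *weighted timely throughput*, the rate at which weight is delivered on time.

Maximizing it is a Markov decision problem whose state lists the position and age of every packet. Singh and Kumar [2] made the problem tractable by requiring link capacities to hold only on average, after which each packet can be controlled separately. HasanzadeZonuzy, Kalathil and Shakkottai [1] showed how to learn the solution of this relaxed problem when the link statistics are unknown.

A physical link, however, has a limit in every slot, and that limit can be small. The link budgets in the experiments of [1] lie between 1 and 5. Under a hard limit, packets that meet at a link delay one another, and the relaxation ignores this effect. Two questions follow. How far is the relaxed optimum from the true one? If it is far, can an efficient learner still compete with the true one? The second question calls for an upper bound that is sharper than the relaxation and holds even for controllers that watch the whole network and steer packets apart.

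### Main Results

We answer both questions under the following conditions. Arrivals are Poisson with known rates. Success probabilities lie in $[p_0,1-p_0]$ for a constant $p_0>0$. Each packet is assigned a route from a given list when it is first sent, and every listed route meets its deadline on average in an empty network. The topology and capacities are arbitrary. When each flow has a unique path, as in a tree, source routing is no restriction.

Our first result (Theorem 1) is an algorithm, *Slack-Based Learning* (SBL), that is within a factor $O(\log^{5/2}N)$ of the optimum under hard capacities, with probability $1-\delta$. It measures the end-to-end delays of $O(\log(N/\delta))$ packets per route, solves $O(\log N)$ convex programs, and runs a centralized scheduler. To our knowledge, earlier guarantees for general topologies with bounded capacities all lose a polynomial in the route length.

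Our second result (Theorem 2) supplies the upper bound. A lightly loaded link of capacity $C$ that is fed by Poisson traffic of rate $y$ holds on the order of $y^{C+1}$ waiting packets. We prove that no controller can do much better in aggregate, except for an allowance of about $\sqrt h$ slots for each packet on an $h$-hop route.

Finally, we determine the exponent of the relaxation gap (Theorem 3). Already on an $L$-hop line with unit capacities, the relaxation can overestimate the optimum by $\sqrt L$, up to logarithms. Thus no analysis that uses it as a benchmark could yield Theorem 1. We also observe that the problem is inapproximable when links are reliable (Proposition 1).

## II. Related Work

Singh and Kumar [2] show that truncating the relaxed policy is asymptotically optimal when capacities and arrival rates grow together. Tsanikidis and Ghaderi [3] obtain a $(1-\epsilon)$-approximation under hard constraints when every capacity is $\Omega(\epsilon^{-2}\log(L/\epsilon))$. These policies are distributed and route hop by hop, and they are preferable to ours when capacities are large.

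For adversarial arrivals, Mao et al. [4] lose a factor polynomial in $L$. Deng et al. [5] and Gu et al. [6] obtain logarithmic ratios when capacities are large. Rounding a packing relaxation in which each request uses $L$ resources of capacity $C$ loses a factor of order $L^{1/C}$ [7]. Jones and Modiano [8] give deadline guarantees for deterministic traffic under interference.

On the learning side, Talebi et al. [9] study shortest path routing over unknown lossy links, without deadlines or contention. The sample complexity bounds of [1] concern the Lagrangian of the relaxed problem.

In queueing theory, long tandems of first-come first-served queues are known to randomize their input [10], and their transit times are well understood [11]. Lower bounds that hold for all scheduling policies are often derived from quadratic potentials of the queue lengths [12]. Our potential instead counts predicted future collisions, and it accommodates admission control and dropping.

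Optimizing flows against a convex delay function is a classical design method [13]. Our scheduler relies on the symmetric queues of Kelly [14], [15]. It adapts the idea of El Gamal et al. [16] of emulating a continuous-time preemptive last-in first-out network in slotted time.

## III. Problem Formulation

### A. System Model

The network is a directed graph, and time is slotted. Link $l$ can make at most $C_l\ge1$ transmissions per slot, where $C_l$ is an integer. Each transmission succeeds independently with probability $p_l$, and its outcome is known at the end of the slot. A packet whose transmission fails stays where it is. Packets are neither copied nor coded.

Flow $f$ has a weight $\beta_f>0$, an integer deadline $\tau_f$, and a nonempty list $R_f$ of paths, called routes. Its arrivals in different slots are independent Poisson variables with mean $\rho_f>0$, and flows are independent. A packet that arrives in slot $t$ is *on time* if it crosses its last link by slot $t+\tau_f-1$.

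Let $R$ be the disjoint union of the lists. A route $r$ inherits $\beta_r$ and $\tau_r$ from its flow. It has $h_r$ links and mean unloaded travel time $\mu_r=\sum_{l\in r}1/p_l$. We write $L=\max_r h_r$ and $C_{\min}=\min_l C_l$, and make two assumptions.

**(A1)** $p_0\le p_l\le 1-p_0$ for every link, where $p_0>0$ is a known constant.

**(A2)** $\tau_r\ge\mu_r$ for every $r\in R$.

Let $N\ge3$ be an upper bound on $|R|$, on every $\tau_f$ and $\rho_f$, and on $\max_f\beta_f/\min_f\beta_f$. By (A2), $L\le N$. The learner knows everything except the $p_l$.

The symbols $K$ and $\kappa$ denote large and small positive constants that depend only on $p_0$. They may change between occurrences unless they carry a subscript.

### B. Hard and Relaxed Formulations

In each slot, a *policy* decides which packets to transmit and which to discard. It may randomize, leave links idle, and use the entire history of the network. It fixes the route of a packet at that packet's first transmission.

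A late packet earns nothing, but we allow it to be forwarded, and our scheduler does so. This does not change the optimum, since a policy that knows the $p_l$ can simulate such transmissions.

Let $D_f(t)$ be the number of packets of flow $f$ delivered on time in slot $t$. The value of a policy is

$$V(\pi)=\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T\sum_f\beta_fD_f(t).$$

Our benchmark $V^*$ is the supremum of $V(\pi)$ over all policies that respect the capacities in every slot, including policies that know the $p_l$. We write $V_{\rm rel}$ for the supremum when, as in [1], [2], only the long-run average number of transmissions on link $l$ must be at most $C_l$.

### C. The Slack-Constrained Program

The unloaded travel time of route $r$ fluctuates by about $\sqrt{h_r}$, so a small multiple of this much waiting does little harm. We therefore define the *slack* of the route as

$$s_r=\tau_r-\mu_r+\sqrt{h_r}\in[1,N].$$

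We divide link $l$ into $m_l=\lfloor C_l/k_l\rfloor$ *lanes* of width $k_l=\min\{C_l,\lceil\log_2N\rceil\}$. Note that $m_l\ge C_l/(2k_l)$. The link is *narrow* if $k_l=C_l$, and *wide* otherwise.

Given estimates $\hat s_r$ of the slacks, we sort the routes into classes

$$Q_j=\{r:2^j\le\beta_r/\hat s_r<2^{j+1}\},\qquad j\in\mathbb Z.$$

Within a class, a slot of waiting has roughly the same cost for all packets. For a class $Q$ and rates $x_r\ge0$, $r\in Q$, put $y_l=\sum_{r\in Q:\,l\in r}x_r$. Consider the convex program

$$
\begin{aligned}
[\mathbf{SCP}]\quad\max\ &\sum_{r\in Q}\beta_rx_r\\
\text{s.t. }\ &\sum_{r\in Q\cap R_f}x_r\le\rho_f\quad\forall f,\qquad y_l\le m_l\quad\forall l,\\
&\sum_{l\text{ narrow}}y_l^{\,C_l+1}\le\sum_{r\in Q}\hat s_rx_r .
\end{aligned}\tag{1}
$$

The last constraint says that total waiting must not exceed total slack. We denote by $\hat V$ the largest optimal value over the classes.

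## IV. Learning Solution

### A. The Stack Scheduler

The controller simulates a virtual network in continuous time, in which slot $t$ corresponds to the instant $t$. A packet admitted in slot $t$ enters the virtual network at a *stamp* drawn uniformly from $(t-1,t]$. It picks one lane uniformly at random on each link of its route.

Each transmission is represented by a *job* of unit size. A lane of link $l$ that holds at most $k_l$ jobs serves each of them at rate one. A lane that holds more serves only its most recent job, at rate one, and its other jobs are *frozen*.

When a job completes, the packet at once creates its next job. That job joins the same lane if the transmission failed, and the next link if it succeeded. The packet leaves after crossing its last link or after $\tau_r$ jobs.

The real network follows one rule: *in slot $t$, transmit exactly the packets whose jobs are in service at instant $t$.* Lemma 3 shows that this rule can be implemented.

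### B. Slack-Based Learning

The full procedure is given in Algorithm 1. The constant $\alpha\in(0,1)$ depends only on $p_0$ and is fixed in Lemma 4.

---

**Algorithm 1** Slack-Based Learning (SBL)

1. Input $\delta\in(0,1)$. Let $n_0$ be the least odd integer that is at least $8\ln(|R|/\delta)$.
2. On each route $r$, send $n_0$ packets, one at a time through an otherwise empty network. Record their travel times, truncated at $\tau_r$.
3. Let $\hat\mu_r$ be the median of these times, and set $\hat s_r=\tau_r-\hat\mu_r+\sqrt{h_r}$.
4. Solve (1) approximately for each nonempty class. Choose a class $Q$ and a feasible $x$ of value at least $\hat V/2$.
5. Output the following policy $\hat\pi$. Assign each packet of flow $f$ to route $r\in Q\cap R_f$ with probability $\alpha x_r/\rho_f$, and discard unassigned packets. Serve the admitted packets with the stack scheduler.

---

The computation takes time polynomial in $N$, $\log(1/\delta)$ and the input length. The guarantee involves four quantities:

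$$J=1+\log_2\frac{\max_r\beta_r/s_r}{\min_r\beta_r/s_r},\qquad \gamma=1+\max_r\frac{\sqrt{h_r\ln N}}{s_r},$$

$$\bar k=\max_lk_l,\qquad \Lambda=\begin{cases}\ln(eL)&\text{if }C_{\min}=1,\\1&\text{if }C_{\min}\ge2.\end{cases}$$

Each of $J$, $\bar k$ and $\Lambda$ is $O(\log N)$, and $\gamma=O(\sqrt{\log N})$.

**Theorem 1.** *In the source-routing model of Section III, assume (A1) and (A2). With probability at least $1-\delta$, the output of SBL satisfies*

$$\kappa\hat V\le V(\hat\pi)\le V^*\le KJ(\Lambda\gamma+\bar k)\,\hat V .$$

*In particular, $V^*/V(\hat\pi)=O(\log^{5/2}N)$. This ratio is $O(1)$ if the capacities lie between 2 and a constant, the ratios $\beta_r/s_r$ agree up to a constant factor, and $s_r\ge\sqrt{h_r\ln N}$ for all $r$.*

### C. A Waiting Bound for All Policies

The upper bound on $V^*$ rests on an inequality that we state separately. Fix a policy and a horizon $T$. Let $\mathcal F_t$ contain the history up to and including the decisions of slot $t$, but not the outcomes of that slot. A packet *waits* in a slot if it is in the network and is not transmitted.

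A *marking rule* marks each packet during a possibly empty interval of slots in $\{1,\dots,T\}$. Whether a packet is marked in slot $t$ must be determined by $\mathcal F_t$. Only packets that are in the network and have a route may be marked. Define:

- $T\nu_r$, the expected number of packets on route $r$ that are ever marked;
- $Tz_l$, the expected number of packets that are sent on $l$ at least once while marked;
- $Tw$, the expected total number of waits made by packets while they are marked.

**Theorem 2.** *Assume (A1). There is $\kappa_0>0$, depending only on $p_0$, such that every source-routing policy that respects the hard capacities satisfies, for every marking rule,*

$$\Phi(z):=\sum_lz_l\Big(\frac{\kappa_0z_l}{C_l}\Big)^{C_l}\le\Lambda w+\sum_r\nu_r\sqrt{h_r}.\tag{2}$$

## V. Analysis

### A. Travel Times

The number of transmissions needed to cross $h$ links is a sum of independent geometric variables. We collect some standard estimates.

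**Lemma 1.** *Let $Z$ be a sum of $h$ independent geometric variables on $\{1,2,\dots\}$ with parameters in $[p_0,1-p_0]$, and let $\mu=\mathbb EZ$. There is $H_0$, depending only on $p_0$, such that:*

*(a) The law of $Z$ is unimodal, and $\mathbb P(Z=v)\le K/\sqrt{\max\{h,v\}}$.*

*(b) If $h\ge H_0$ and $v$ is an integer with $|v-\mu|\le2\sqrt h$, then $\mathbb P(Z=v)\ge\kappa/\sqrt h$.*

*(c) $\mathbb P(Z\le\mu-p_0\sqrt h)\ge\kappa$.*

*(d) $\mathbb P(Z\le\mu-t)\le\exp(-p_0^2t^2/4h)$ for $t\ge0$.*

*Proof.* The variance $\sigma^2$ of $Z$ lies in $[p_0h,h/p_0^2]$. The centered characteristic function of a summand with parameter $p$ has squared modulus $p^2/(p^2+2(1-p)(1-\cos\theta))$. On $[-\pi,\pi]$ its modulus is therefore at most $e^{-\kappa\theta^2}$. It differs from the Gaussian characteristic function of the same variance by at most $K|\theta|^3$.

Hence the two $h$-fold products differ by at most $Kh|\theta|^3e^{-\kappa(h-1)\theta^2}$. Fourier inversion gives, for every integer $v$,

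$$\Big|\mathbb P(Z=v)-\frac{e^{-(v-\mu)^2/2\sigma^2}}{\sqrt{2\pi}\,\sigma}\Big|\le\frac Kh .$$

This proves (b), and it proves the bound in (a) for $v\le2h/p_0$. For larger $v$ we have $v\ge2\mu$, so Chebyshev's inequality gives $\mathbb P(Z=v)\le4\sigma^2/v^2\le K/v$. The law is unimodal because a convolution of log-concave sequences is log-concave.

For $h\ge H_0$, part (c) follows by summing (b) over $[\mu-2\sqrt h,\mu-\sqrt h]$. For $h<H_0$, use $\mathbb P(Z=h)\ge p_0^{H_0}$ and $\mu\ge(1+p_0)h$.

Each summand has second moment at most $2/p_0^2$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get $\mathbb Ee^{-\theta(Z-\mu)}\le e^{\theta^2h/p_0^2}$ for $\theta\ge0$. The Chernoff bound gives (d). ∎

Call the slack estimates *accurate* if, for every $r$, we have $\hat s_r\ge\sqrt{h_r}$ and $\hat s_r$ is within a factor $1+2/p_0$ of $s_r$.

**Lemma 2.** *The estimates of SBL are accurate with probability at least $1-\delta$.*

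*Proof.* By (A2), truncation at $\tau_r$ does not move a sample further from $\mu_r$. By Chebyshev's inequality, each sample is within $2\sqrt{h_r}/p_0$ of $\mu_r$ with probability at least $3/4$. By Hoeffding's inequality, the median has the same property except with probability $e^{-n_0/8}\le\delta/|R|$.

Both $s_r$ and $\hat s_r$ are at least $\sqrt{h_r}$. So on this event $|\hat s_r-s_r|\le(2/p_0)\min\{s_r,\hat s_r\}$. A union bound over the routes finishes the proof. ∎

### B. Performance of the Stack Scheduler

For the analysis, draw the transmission outcomes of each admitted packet in advance.

**Lemma 3.** *The stack scheduler is causal and respects the hard capacities. A packet that completes its route in the virtual network within $\tau_r$ time units of its stamp is on time.*

*Proof.* Call a job an overflow job if its arrival raises the number of jobs in its lane above $k_l$. Until it completes, the lane works at total rate one. During that time the lane serves exactly this job and the jobs that arrive after it, each to completion. The sojourn time of an overflow job is thus an integer.

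A job in service is interrupted only by the arrival of an overflow job, and it resumes when that job completes. So every interruption has integer length. In particular, all events of a packet occur at its stamp modulo 1, and events of distinct packets almost surely never coincide.

Take service intervals to be closed on the left and open on the right. Modulo 1, the service intervals of a job are adjacent arcs, which cover the circle exactly once by the time it completes. The job is therefore in service at exactly one integer instant $t$, and $t$ precedes its completion.

Consequently, its outcome is known before the controller has to simulate $(t,t+1]$. The packet's next job is transmitted in slot $t+1$ or later. At any instant, at most $m_lk_l\le C_l$ jobs of link $l$ are in service.

Finally, suppose that a packet stamped in $(t-1,t]$ finishes within $\tau_r$ time units. Its last transmission then occurs at an integer smaller than $t+\tau_r$. ∎

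We use the following classical result [14, Sec. 3.3], [15]. A queue is *symmetric* if, with $n$ jobs present, it gives position $i$ a share $q(i,n)$ of a total service rate $\phi(n)$, and an arrival that raises the count to $n$ is inserted at position $i$ with the same probability $q(i,n)$.

Consider an open network of symmetric queues fed by independent Poisson streams of finitely many customer types. Each type has a fixed finite itinerary, and service time distributions are arbitrary. For a queue that receives work at rate $b$, form the weights $b^n/(\phi(1)\cdots\phi(n))$, $n\ge0$. If these are summable at every queue, the network has an equilibrium in which each queue length is distributed in proportion to its weights.

**Lemma 4.** *There is $\alpha>0$, depending only on $p_0$, with the following property. If the estimates are accurate and $x$ is feasible for (1) on a class $Q_j$, then the policy in Step 5 has value at least $\kappa\sum_r\beta_rx_r$.*

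*Proof.* Put $\varepsilon=\alpha/p_0$, and assume $\varepsilon\le1/2$. The stamps on route $r$ form a Poisson process of rate $\alpha x_r$. Let the type of a packet consist of its route, its lanes and its first $\tau_r$ outcomes.

A lane of width $k$ is a symmetric queue. For $n\le k$ it has $\phi(n)=n$ and equal shares. For $n>k$ it has $\phi(n)=1$ and $q(n,n)=1$. A lane of link $l$ receives work at rate $b\le\varepsilon y_l/m_l\le\varepsilon$. In equilibrium, its mean number of frozen jobs is thus at most

$$\sum_{n>k}(n-1)\frac{b^n}{k!}\le\frac{2k+2}{k!}\,b^{k+1}\le4b^{k+1}.$$

A narrow link therefore contributes at most $4\varepsilon^2y_l^{C_l+1}$. A wide link contributes at most $4\varepsilon^{k_l+1}y_l\le8\varepsilon^2y_l/N$. Also $\sum_ly_l=\sum_rh_rx_r\le N\sum_r\hat s_rx_r$. By (1), the mean number of frozen jobs in the whole network is at most

$$12\varepsilon^2\sum_r\hat s_rx_r\le12\varepsilon^2\,2^{-j}\sum_r\beta_rx_r.\tag{3}$$

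Without arrivals, the network drains from any state. Since an equilibrium exists, the empty state is a positive recurrent regeneration point. Hence (3) also bounds the long-run average from an empty start.

Call a packet on route $r$ *lucky* if it needs at most $\mu_r-p_0\sqrt{h_r}$ transmissions. By Lemma 1(c), lucky packets bring weight at rate at least $\kappa\alpha\sum_r\beta_rx_r$.

By Lemma 3 and (A2), a lucky packet that is late has been frozen for at least $\tau_r-\mu_r+p_0\sqrt{h_r}\ge p_0s_r$ of its first $\tau_r$ time units. Its weight is then at most $\beta_r/(p_0s_r)\le K2^j$ times that frozen time. By (3), the value of the policy is at least $(\kappa\alpha-K\alpha^2)\sum_r\beta_rx_r$. A small enough constant $\alpha$ gives the claim. ∎

### C. Proof of Theorem 2

For each link $l$, we form groups of $C_l+1$ packets that are expected to reach $l$ at about the same time. If its members never waited, a group would have a definite chance of overloading $l$. A policy must remove this chance, and we show that one wait removes only a little of it.

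*Step 1: Forecasts.* A packet is at *distance* $d$ from a link $l$ on its route if it must cross exactly $d$ more links before it can be sent on $l$. Its *forecast* $a(u)$, for $u\ge0$, is the probability that it would be sent on $l$ exactly $u$ slots from now if it were transmitted in every slot. Once it has crossed $l$, set $a\equiv0$.

Let $Z$ be the number of transmissions that the packet needs to get across $l$. This is a sum of $d+1$ geometric variables, and $a(u)=\mathbb P(Z=u+1)/p_l$. Hence $a(u)=0$ for $u<d$, and $a(0)=\mathbf 1\{d=0\}$. By Lemma 1(a),

$$\sum_ua(u)\le\frac1{p_0},\qquad\sum_u|a(u+1)-a(u)|\le2\max_ua(u)\le\frac K{\sqrt{d+1}}.\tag{4}$$

Lemma 1(a) also gives $a(u)\le\min\{1,K/\sqrt{u+1}\}$, whatever the distance. So there is a function $g(d)=\min\{1,K/\sqrt{d+1}\}$ such that *every* forecast $a$ satisfies

$$a(u)\le g(d)\qquad\text{whenever }u\ge d-1.\tag{5}$$

If the packet waits in the current slot, its forecast is unchanged. If it is transmitted, the expected value of its new forecast at $u$ is $a(u+1)$, by the Markov property.

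*Step 2: Groups.* Ignore links with $z_l=0$. For the others, put

$$H_l=\lceil(K_1C_l/z_l)^2\rceil,\qquad K_1=\max\{6/p_0,\sqrt{H_0}\}.$$

Since $z_l\le C_l$, we have $H_l\ge H_0$ and $\sqrt{H_l}\le2K_1C_l/z_l$. Fix $l$, and write $H=H_l$ and $C=C_l$.

In every slot that is a multiple of $H$, *register* for $l$ all marked packets that are at distance in $[H,2H)$ from $l$ and have not been registered for it before. For each of them, $\mathbb EZ\in[H+1,2H/p_0]$. Cover this range by at most $3\sqrt H/p_0$ disjoint bins of length $\sqrt H$, and sort the newly registered packets by $\mathbb EZ$.

Split each bin into groups of $C+1$ packets by a fixed rule, leaving at most $C$ packets over. Each packet thus joins at most one group for each link. The total number of packets left over for $l$ is at most

$$C\cdot\frac{3\sqrt H}{p_0}\cdot\frac TH\le\frac{Tz_l}2 .$$

Among the packets counted in $Tz_l$, let $Tz_l'$ be the expected number that were first marked at distance less than $2H$ from $l$. Every other such packet spends at least $H$ consecutive marked slots at distances in $[H,2H)$, so it is registered. Therefore

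$$(C+1)\,\mathbb E[\text{number of groups for }l]\ge T(z_l/2-z_l').\tag{6}$$

*Step 3: Initial potential.* Define the potential of a group by

$$U=\sum_{u\ge0}\prod_ia_i(u),$$

where $a_i$ is the current forecast of member $i$.

Each bin contains at least $\sqrt H/2$ integers. When the group is formed, each of these integers is within $\sqrt H$ of every member's $\mathbb EZ$. By Lemma 1(b), at that moment

$$U\ge\frac{\sqrt H}2\Big(\frac\kappa{\sqrt H}\Big)^{C+1}\ge(C+1)\lambda_l,\qquad\lambda_l:=\Big(\frac{\kappa_1}{\sqrt{H_l}}\Big)^{C_l}.$$

Here we take $\kappa\le1$ and $\kappa_1=\kappa^2/4$.

If a packet is first marked at distance $d<2H_l$ from $l$, then $\lambda_l\le H_l^{-1/2}\le\sqrt{2/(d+1)}$. A packet has at most one link at each distance. Summing over $d<h_r$ gives $\sum_l\lambda_lz_l'\le3\sum_r\nu_r\sqrt{h_r}$. By (6), the expected sum of the initial potentials of all groups is at least

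$$\frac T2\sum_l\lambda_lz_l-3T\sum_r\nu_r\sqrt{h_r}.\tag{7}$$

*Step 4: Final potential.* End a group at the first slot in which some member has already crossed $l$ or is no longer marked. For a discarded member, evaluate $U$ at its last position.

If a member has crossed $l$, then $U=0$. Otherwise some member has just lost its mark, at some distance $d$. Its forecast vanishes for $u<d$, so (4) and (5) give $U\le g(d)/p_0$.

A packet loses its mark only once, and at that time it belongs to at most one group at each distance. Since $\sum_{d<h}g(d)\le K\sqrt h$, the expected sum of the final potentials is at most

$$KT\sum_r\nu_r\sqrt{h_r}.\tag{8}$$

*Step 5: Drift.* Consider a group that exists and has not ended in slot $t$. Let $d_i$ be the distances of its members, and let $S$ be the set of members that are transmitted. The outcomes are independent, so the next value $U'$ of the potential satisfies

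$$\mathbb E[U'\mid\mathcal F_t]=\sum_{u\ge0}\ \prod_{i\in S}a_i(u+1)\prod_{i\notin S}a_i(u).$$

On the other hand,

$$U=\mathbf 1\{\text{all }d_i=0\}+\sum_{u\ge0}\prod_ia_i(u+1).$$

If all $C+1$ members are at distance zero, the hard capacity forces one of them to wait. The indicator is therefore at most $\sum_{i\notin S}\mathbf 1\{d_i=0\}$.

To compare the two sums, change the factors with $i\notin S$ one at a time. The difference $a_i(u+1)-a_i(u)$ vanishes unless $u\ge d_i-1$. In that range, each of the other $C$ factors is at most $g(d_i)$, by (5). Using (4), we obtain

$$\mathbb E[U-U'\mid\mathcal F_t]\le\sum_{i\notin S}\Delta(d_i),\qquad\Delta(d):=\mathbf 1\{d=0\}+\frac{K\,g(d)^{C_{\min}}}{\sqrt{d+1}}.$$

Charge $\Delta(d_i)$ to this wait of packet $i$. The packet belongs to at most one group at each distance, so the total charge to one wait is at most $\sum_{d<L}\Delta(d)$.

If $C_{\min}=1$, then $\Delta(d)\le K/(d+1)$. Otherwise $\Delta(d)\le K/(d+1)^{3/2}$. In both cases the total charge is at most $K\Lambda$.

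*Step 6: Conclusion.* Groups start and end at bounded stopping times, and their expected number is finite. Summing the drift over all groups and slots shows that (7) is at most (8) plus $K\Lambda Tw$. Hence

$$\sum_l\lambda_lz_l\le K\Big(\Lambda w+\sum_r\nu_r\sqrt{h_r}\Big).$$

Now $\lambda_l\ge(\kappa_1z_l/(2K_1C_l))^{C_l}$. Since every $C_l\ge1$, the factor $K$ can be absorbed by shrinking the constant inside the power. This gives (2). ∎

### D. From Marked Packets to Delivered Packets

We would like to apply (2) to the packets that are eventually delivered. This is not a valid marking rule, because it depends on the future. Marking every packet is too wasteful, because a policy may start far more packets than it delivers. The next lemma resolves this by marking packets according to their current chance of delivery.

Fix a policy that respects the hard capacities, a horizon $T$, a set of routes $Q$, and numbers $W_r\ge\sqrt{h_r}$. Call a packet *good* if it is delivered on time by slot $T$ on a route $r\in Q$, and waits at most $W_r$ times after its first transmission. Let $Tx_r$ be the expected number of good packets on $r$, and put $y_l=\sum_{r\in Q:\,l\in r}x_r$.

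**Lemma 5.** $\Phi(y/4)\le4\Lambda\sum_{r\in Q}W_rx_r$.

*Proof.* Let $M_i(t)=\mathbb P(\text{packet }i\text{ is good}\mid\mathcal F_t)$. This is a nonnegative martingale, so it stays at zero once it gets there.

For each integer $n\ge0$, define a marking rule as follows. Mark packet $i$ from the first slot, no earlier than its first transmission, in which it is in the network and $M_i(t)>2^{-n-1}$. Keep it marked while it is in the network and $M_i(t)>0$. Denote the resulting rates by $\nu^{(n)}$, $z^{(n)}$ and $w^{(n)}$.

When a packet is first marked, its route is known and it is good with conditional probability above $2^{-n-1}$. Hence only routes in $Q$ carry marked packets, and $\nu_r^{(n)}\le2^{n+1}x_r$. A packet has $M_i(t)=0$ as soon as its number of waits exceeds $W_r$, so $w^{(n)}\le\sum_rW_r\nu_r^{(n)}$. Theorem 2 now gives

$$\Phi(z^{(n)})\le2^{n+2}\Lambda\sum_rW_rx_r.\tag{9}$$

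Consider the slot in which a packet is first sent on $l$. If $M_i$ then lies in $(2^{-n-1},2^{-n}]$, the packet is marked under rule $n$, and it is good with conditional probability at most $2^{-n}$. Therefore $y\le\sum_n2^{-n}z^{(n)}$ coordinatewise. Equivalently,

$$\frac y4\le\sum_{n\ge0}\omega_n\,2^{-n/2}z^{(n)},\qquad\omega_n=\frac{2^{-n/2}}4,\qquad\sum_n\omega_n<1.$$

The function $\Phi$ is increasing and convex, and $\Phi(\theta z)\le\theta^2\Phi(z)$ for $0\le\theta\le1$. So $\Phi(y/4)\le\sum_n\omega_n2^{-n}\Phi(z^{(n)})$, and (9) finishes the proof. ∎

### E. Proof of Theorem 1

By Lemma 2, we may assume that the estimates are accurate. Lemmas 3 and 4 then give $\kappa\hat V\le V(\hat\pi)\le V^*$.

For the upper bound, fix a policy that respects the hard capacities and a horizon $T$. Set

$$W_r=\tau_r-\mu_r+(4/p_0)\sqrt{h_r\ln N}.$$

Then $\sqrt{h_r}\le W_r\le K\gamma\hat s_r$.

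*Packets that wait too long.* An on-time packet with more than $W_r$ waits has used fewer than $\mu_r-(4/p_0)\sqrt{h_r\ln N}$ transmissions. Its route was fixed before any of its outcomes was seen. By Lemma 1(d), this event has probability at most $N^{-4}$. Such packets therefore earn at most $N^{-4}\sum_f\beta_f\rho_f$ per slot.

On any single route of flow $f$, the rate $x_r=\min\{\rho_f,1/N\}$ is feasible for (1), because $h_rx_r^2\le x_r$. Since $\rho_f\le N$, it follows that $\hat V\ge\beta_f\rho_f/N^2$. There are at most $N$ flows, so these packets earn at most $\hat V$ per slot.

*Good packets.* Every other on-time packet is good for the class of its route. Fix a class $Q$, let $x$ and $y$ be as in Lemma 5, and put $\Gamma=\Lambda\gamma$. Absorbing constants into the power as before, the lemma gives

$$\sum_ly_l\Big(\frac{\kappa_2y_l}{C_l}\Big)^{C_l}\le\Gamma\sum_{r\in Q}\hat s_rx_r\tag{10}$$

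for some $\kappa_2\le1/2$.

We claim that $\theta x$ is feasible for (1), where $\theta=\kappa_2/(\Gamma+\bar k)$. The arrival constraints already hold for $x$. Since $y_l\le C_l$, we have $\theta y_l\le C_l/(2k_l)\le m_l$.

For a narrow link, $C_l\le\bar k$, so

$$\Big(\frac{\Gamma+\bar k}{C_l}\Big)^{C_l}\ge\Big(1+\frac\Gamma{C_l}\Big)^{C_l}\ge\Gamma,\qquad\text{and hence}\qquad(\theta y_l)^{C_l+1}\le\frac{\theta y_l}\Gamma\Big(\frac{\kappa_2y_l}{C_l}\Big)^{C_l}.$$

Summing over the narrow links and using (10) gives the last constraint of (1).

The good packets of each class thus earn at most $\hat V/\theta$ per slot. Because the estimates are accurate, there are at most $KJ$ nonempty classes. For every $T$, the policy therefore earns at most $(KJ/\theta+1)\hat V$ per slot, which proves the theorem. ∎

## VI. The Relaxation Gap and the Role of Losses

We first compare the true optimum with the relaxed one.

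**Theorem 3.** *(a) In the source-routing model of Section III, under (A1) and (A2),*

$$V_{\rm rel}\le KJ\bar k\,L^{1/(2C_{\min})}\,V^*.$$

*(b) Fix $C\ge1$. Consider a line of $L\ge2$ links with $C_l=C$ and $p_l=1/2$, carrying one flow with $\rho=1/2$, $\beta=1$ and $\tau=2L$. Then $V_{\rm rel}=\Theta(1)$, whereas*

$$\Omega\big(L^{-1/(2C)}\big)\le V^*\le O\big(L^{-1/(2C)}(\Lambda\sqrt{\ln L})^{1/C}\big),$$

*with constants that depend only on $C$.*

*Proof.* Take $\hat s=s$ throughout.

(a) Let $x$ be a subsequential limit of the on-time delivery rates of a policy for the relaxed problem. It satisfies the arrival constraints, and $y_l\le C_l$. Restrict $x$ to its most valuable class, which keeps at least a fraction $1/(2J)$ of its value. Put $\theta=1/(2\bar kL^{1/(2C_{\min})})$.

Then $\theta y_l\le m_l$ on all links, and $(\theta y_l)^{C_l}\le L^{-1/2}$ on narrow links. Therefore

$$\sum_{l\text{ narrow}}(\theta y_l)^{C_l+1}\le L^{-1/2}\sum_rh_r\,\theta x_r\le\sum_rs_r\,\theta x_r .$$

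So $\theta x$ is feasible for (1), and Lemma 4 applies.

(b) Sending every packet in every slot uses each link at most once per slot on average. By Lemma 1(c), a constant fraction of the packets are then on time. So $V_{\rm rel}=\Theta(1)$, and part (a) gives the lower bound on $V^*$.

For the upper bound, take $N=2L$. Here $s_r=\sqrt L$, $\gamma=O(\sqrt{\ln L})$, and every $y_l$ equals the rate $x$ of good packets. Inequality (10) reads $Lx(\kappa_2x/C)^C\le\Lambda\gamma\sqrt L\,x$, which bounds $x$ as claimed. The remaining on-time packets have rate at most $N^{-4}$. ∎

When the $p_l$ are known, taking $\hat s=s$ in Theorem 1 approximates $V^*$ deterministically. The following reduction, of a standard type, shows that this is impossible without the upper bound in (A1), unless P = NP.

**Proposition 1.** *For every $\epsilon>0$, it is NP-hard to approximate $V^*$ within a factor $N^{1-\epsilon}$ when all $p_l=1$. This holds under (A2), with one route per flow and with unit capacities, weights and arrival rates.*

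*Proof.* Take a graph on $\{0,\dots,n-1\}$ with independence number $I$. Give the edge $\{u,v\}$ the color $u+v\bmod n$, so that the edges at any vertex have distinct colors.

Create one flow for each vertex, with a route of $2n$ links and deadline $2n$. If $\{u,v\}$ is an edge of color $j$, the routes of $u$ and $v$ share their link number $2j+2$. All other links are private. We may take $N=2n$.

An on-time packet never waits. Two such packets therefore conflict exactly when they arrive in the same slot and belong to equal or adjacent flows. Hence $V^*\le I$.

Conversely, fix a maximum independent set, and in each slot admit one packet from each of its flows that has an arrival. This shows that $V^*\ge(1-1/e)I$. Approximating $I$ within $n^{1-\epsilon}$ is NP-hard for every $\epsilon>0$ [17], and the claim follows. ∎

## VII. Conclusion

We studied deadline-constrained scheduling with hard per-slot capacities and unknown link statistics. For source-routed Poisson flows under (A1) and (A2), the average-capacity relaxation can be wrong by a polynomial factor. Adding one convex constraint for each class of routes recovers the true optimum up to polylogarithmic factors, and logarithmically many delay measurements per route suffice to attain it. The reason is that random losses prevent any controller from keeping packets apart for free.

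The result has limits. The benchmark does not reroute packets in flight. Our scheduler is centralized and serves a single class of routes, and the constants depend on $p_0$ and have not been optimized. It remains open whether a similar guarantee holds against hop-by-hop routing, and whether a distributed scheduler can achieve it.
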